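\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Good and Bad Interpolating Empirical Risk Minimizers:\\
An Elementary Proof with Application to Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero training error says little about the quality of a predictor. M\"ucke and
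Steinwart made this precise for inflated histograms and for ReLU networks with
two hidden layers: one interpolating empirical risk minimizer is consistent and
learns at a nearly optimal rate, while another converges, away from the atoms
of the input distribution, to the negative of the regression function. We give
a short proof of these results that uses neither covering numbers nor a general
oracle inequality. It rests on a rounding argument for ordinary histograms and
on the observation that the region altered by interpolation has small
probability under every distribution. The same proof removes the logarithmic
factor from the rates and all smallness conditions on the inflation parameter.
\end{abstract}

\section{Introduction}

Classical learning theory guarantees that every empirical risk minimizer (ERM)
over a sufficiently small class learns well, see e.g.~\cite{GKKW}. Large neural
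networks fall outside this theory, as they can fit even random labels
\cite{Zhang}. It is then natural to ask how much the ERMs over one large class
can differ from each other.

M\"ucke and Steinwart \cite{MS} answered this question for the least squares
loss. They add narrow spikes at the samples to a histogram and to its negative,
and so obtain a good and a bad interpolating predictor. Their main results are
the (non)-consistency and the learning rates of these two rules
\cite[Theorems 2.11 and 2.12]{MS} and of their ReLU counterparts
\cite[Theorems 3.7 and 3.8]{MS}. The proof develops a general oracle inequality
from covering numbers, a variance bound, and Bernstein's inequality for
normalized excess losses. This inequality is applied once to the histogram and
once more on the atoms of the input distribution. Spikes of positive width are
controlled by an assumption on the probability of small cubes, and the networks
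need a further covering argument along the cell boundaries.

Spikes also appear in other work on interpolation. Optimal rates were obtained
for singular kernels in \cite{BRT} and for local polynomials in \cite{CST}, and
the general principle is described in \cite[Section 4.1]{BMR}. Good global
minima of deep ReLU networks are constructed in \cite{LWZ} for input
distributions of finite distortion with respect to the Lebesgue measure, while
\cite{HHLS} treats spiky kernels under a small-ball assumption modeled on that
of \cite{MS}. These papers study different estimators, and we know of no second
proof of the theorems in \cite{MS}. Here we give one, in two steps.

First, we bound the estimation error of a histogram with $N$ cells by rounding
this error towards zero on each cell. The rounded error is described by an
integer vector $k$, and a single use of Markov's inequality shows that a given
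$k$ occurs with probability at most $e^{-2|k|_1}$. A geometric series then gives
a squared error of order $(N+\tau)/n$ with probability $1-e^{-\tau}$. Bounds of
this order are known in much greater generality from empirical process theory,
see \cite[Section 5.1]{Kol} and \cite{PZ}, so only the short argument is our
contribution. Summing exponential bounds over a countable class is familiar from
complexity regularization \cite{Barron}.

Second, we note that the spikes of \cite{MS} are disjoint and avoid the cell
boundaries by construction. Hence a neighborhood of the boundaries contains no
sample, and the punctured spikes around one half of the sample contain no point
of the other half. By the classical tolerance limit argument of Wilks
\cite{Wilks}, such sets have small probability, whatever the distribution. One
inequality therefore covers the good and the bad rule, histograms and networks,
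and all spike widths. On the atoms the law of large numbers suffices.

All constructions below are those of \cite{MS}, but we reprove what we need about
them. Apart from Markov's inequality and the strong law of large numbers, we use
only basic measure theory, including the density of continuous functions in
$L_2$.

Section \ref{sec:hist} introduces the interpolating histograms and states the
main theorems. Section \ref{sec:net} does the same for networks and compares the
statements with those of \cite{MS}. The proofs are in Appendices \ref{app:align},
\ref{app:main}, and \ref{app:net}. Appendix \ref{app:classical}, which does not
depend on the other appendices, contains the rounding argument.

\section{Interpolating histogram rules revisited}\label{sec:hist}

Let $X:=[-1,1]^d$ and $Y:=[-1,1]$, and let $P$ be a distribution on $X\times Y$
with marginal $P_X$. The data set $D=((x_1,y_1),\dots,(x_n,y_n))$ consists of the
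first $n$ terms of an i.i.d.~sequence with law $P$. We write $\norm{\cdot}$ for
the norm of $L_2(P_X)$. Distances in $\R^d$ refer to the maximum norm, whose
closed unit ball is $B_\infty$. The regression function
$f^*(x):=\E_P(y\mid x)$ is taken to be $Y$-valued, and the excess least squares
risk of a predictor $f$ is $\norm{f-f^*}^2$.

\subsection{Histograms on Cubic Partitions}

For $s\in(0,1]$ and an offset $o\in\R^d$, consider the cubes $o+sk+[0,s)^d$,
$k\in\Z^d$, and let $(B_j)_{j\in J}$ be those that meet $X$. The cells
$A_j:=B_j\cap X$ form a \emph{cubic partition $\cA$ of width $s$}, and
\begin{equation}\label{eq:cells}
 |J|\le (2/s+2)^d\le (4/s)^d .
\end{equation}
Since $s\le1$, the partition determines the cubes. We denote the union of their
boundaries by $G_\cA$.

An \emph{empirical $\cA$-histogram} is a function
$h=\sum_{j\in J}c_j\one_{A_j}$ with $c_j\in Y$ and
\begin{equation}\label{eq:normal}
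 \sum_{i:\,x_i\in A_j}(y_i-c_j)=0,\qquad j\in J .
\end{equation}
Thus $c_j$ is the average label in $A_j$ if this cell contains a sample, and is
arbitrary otherwise. The population version $h_{P,\cA}$ equals the
$P_X$-average of $f^*$ on each cell of positive probability and zero on the other
cells. It is the orthogonal projection of $f^*$ onto the cellwise constant
functions.

\subsection{Good and Bad Inflated Histograms}

Let $D_X:=\{x_1,\dots,x_n\}$, and for $z\in D_X$ let $\bar y(z)$ be the average
of the labels $y_i$ with $x_i=z$. A function $f:X\to Y$ \emph{interpolates} $D$
if $f=\bar y$ on $D_X$. Equivalently, $f$ minimizes $\sum_i(y_i-f(x_i))^2$ among
all functions. It is then an ERM over every class that contains it.

\begin{definition}[Proper Alignment]
A cubic partition is \emph{properly aligned} to $D_X$ with parameter $r>0$ if the
cubes $z+rB_\infty$, $z\in D_X$, are pairwise disjoint and each of them is
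contained in some $B_j$.
\end{definition}

Such a partition can always be found in a short list fixed in advance. The next
lemma is essentially \cite[Theorem 2.5]{MS} and is proved in Appendix
\ref{app:align}.

\begin{lemma}\label{lem:align}
For $n\ge1$ and $s\in(0,1]$ there is a family $\cP_{n,s}$ of at most $n(n+1)^d$
cubic partitions of width $s$ such that, for every data set $D$ of size $n$, some
member of $\cP_{n,s}$ is properly aligned to $D_X$ with some parameter $r>0$.
\end{lemma}

From now on we fix \emph{any} such families and \emph{any} measurable way of
choosing, for each $D$, a properly aligned $\cA_D\in\cP_{n,s}$, its parameter
$r$, and an empirical $\cA_D$-histogram $h_D$. The choices made in \cite{MS} are
a special case.

\begin{example}[Good and bad interpolating histogram rules]\label{ex:hist}
For an inflation parameter $\rho\ge0$ let $t:=\min\{r,\rho\}$ and
\[
 f^\pm_{D,s,\rho}:=\pm h_D+\sum_{z\in D_X}\bigl(\bar y(z)\mp h_D(z)\bigr)\,
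 \one_{z+tB_\infty}.
\]
These are the inflated histograms of \cite[Examples 2.8 and 2.9]{MS}. By proper
alignment they equal $\bar y(z)$ on $z+tB_\infty$ and $\pm h_D$ outside these
cubes. In particular, both are $Y$-valued and interpolate $D$.
\end{example}

To describe their limits, let $\Delta:=\{x\in X:P_X(\{x\})>0\}$ be the at most
countable set of atoms, and put
\[
 f_P^+:=f^*,\qquad f_P^-:=\one_\Delta f^*-\one_{X\setminus\Delta}f^* .
\]
The function $f_P^-$ is denoted by $f^\dagger_{L,P}$ in \cite{MS}. Its excess risk
is $4\norm{\one_{X\setminus\Delta}f^*}^2$. By our first theorem, the good rule is
thus universally consistent, whereas the bad rule is inconsistent unless $f^*$
vanishes almost everywhere outside $\Delta$.

\begin{theorem}[(Non)-consistency]\label{thm:cons}
Let $P$ be any distribution on $X\times Y$, let $s_n\in(0,1]$ satisfy $s_n\to0$
and $ns_n^d\to\infty$, and let $\rho_n\ge0$ be arbitrary. Then, for both signs,
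\[
 \norm{f^\pm_{D,s_n,\rho_n}-f_P^\pm}\to0
\]
almost surely, and hence in probability.
\end{theorem}

The proof is given in Appendix \ref{app:cons}. Our second theorem, proved in
Appendix \ref{app:rates}, quantifies the convergence.

\begin{theorem}[Learning Rates]\label{thm:rates}
Assume that $\Delta=\emptyset$ and that $f^*$ is H\"older continuous with exponent
$\alpha\in(0,1]$ and constant $|f^*|_\alpha$. Let $\gamma:=1/(2\alpha+d)$ and
$s_n:=n^{-\gamma}$. Then for all $n\ge1$ and $\rho_n\ge0$, with probability at
least $1-e^{-n^{d\gamma}}$, we have for both signs
\[
 \norm{f^\pm_{D,s_n,\rho_n}-f_P^\pm}
 \le\Bigl(13\sqrt{4^d+2d+5}+|f^*|_\alpha\Bigr)\,n^{-\alpha\gamma}.
\]
\end{theorem}

\section{From histograms to ReLU networks}\label{sec:net}

Let $|u|_+:=\max\{u,0\}$. We write $\cN_{p_1,p_2}$ for the set of functions
computed by networks with two hidden ReLU layers of widths $p_1$ and $p_2$ and an
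affine output. For $\varepsilon>0$ and a cube $C$ with closure
$\prod_{l=1}^d[a_l,b_l]$, we replace $\one_C$, as in \cite{MS}, by
\begin{equation}\label{eq:psi}
 \psi_{C,\varepsilon}(x):=\Bigl|\,1-\frac1\varepsilon\sum_{l=1}^d
 \Bigl(|a_l+\varepsilon-x^{(l)}|_++|x^{(l)}-b_l+\varepsilon|_+\Bigr)\Bigr|_+ ,
\end{equation}
where $x^{(l)}$ is the $l$-th coordinate of $x$. The formula shows that
$\psi_{C,\varepsilon}\in\cN_{2d,1}$.

\begin{example}[Good and bad interpolating networks]
For $\rho>0$ let $t:=\min\{r,\rho\}$, and let $c_j$ be the coefficients of $h_D$.
The networks of \cite[Example 3.6]{MS} are
\[
 g^\pm_{D,s,\rho}:=\pm\sum_{j\in J}c_j\,\psi_{B_j,t/3}
 +\sum_{z\in D_X}\bigl(\bar y(z)\mp h_D(z)\bigr)\,\psi_{z+tB_\infty,t/3}.
\]
\end{example}

These networks need no statistical analysis of their own, as the proof of the
next result in Appendix \ref{app:net} shows.

\begin{theorem}[(Non)-consistency and Learning Rates]\label{thm:net}
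The networks $g^\pm_{D,s,\rho}$ are $Y$-valued on $X$ and interpolate $D$. For
arbitrary $\rho_n>0$, Theorems \ref{thm:cons} and \ref{thm:rates} hold with
$g^\pm_{D,s_n,\rho_n}$ in place of $f^\pm_{D,s_n,\rho_n}$. Moreover,
$g^\pm_{D,s,\rho}\in\cN_{4dn,2n}$ if $h_D$ is zero on the cells without samples,
or if $ns^d\ge4^d$.
\end{theorem}

\noindent\textbf{Discussion of results.}
Let us compare our statements with the four theorems of \cite{MS}.

First, whenever $\rho_n>0$, and for all learning rates, \cite{MS} assumes
$P_X(x+uB_\infty)\le\varphi(u)$ for all $x\in X$ and $u\ge0$, where
$\varphi(0)=0$, together with a decay condition on $\varphi(\rho_n)$. This implies
$\Delta=\emptyset$, so our hypotheses are weaker. The rate obtained there is
$\sqrt{\ln n}\;n^{-\alpha\gamma}$, with probability
$1-2^dn^{1+d}e^{-n^{d\gamma}}$, and for $n\ge2$ it follows from ours. Atoms cannot
be allowed in Theorem \ref{thm:rates}, cf.~\cite{KK}. Indeed, if $P_X$ is uniform
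on $n$ points and the labels are independent fair signs, then the points sampled
exactly once contribute $(1-1/n)^{n-1}\ge1/e$ to the expected excess risk of
every interpolating rule.

Second, removing $\varphi$ matters for the networks. Since $X$ is covered by
$\lceil1/\rho\rceil^d$ cubes $x+\rho B_\infty$ with $x\in X$, one always has
$\rho^{-d}\varphi(\rho)\ge2^{-d}$ for $0<\rho\le1$. The hypotheses of
\cite[Theorems 3.7 and 3.8]{MS} require $\rho_n\to0$ and
$\rho_n^{-d}\varphi(\rho_n)\to0$, and so they cannot be met. Theorem
\ref{thm:net} establishes the conclusions without them.

Third, three boundary cases need a comment. The condition $ns_n^d\to\infty$ is
written in \cite{MS} as $\ln(ns_n^d)/(ns_n^d)\to0$. The only additional sequences
this admits are those with $ns_n^d\to1$ along a subsequence, and for them
consistency is false. To see this, take $P_X$ uniform on $X$, independent fair
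signs as labels, and $\rho_n=0$. A sample at distance more than $s_n$ from the
other samples and from $\partial X$ is alone in a cell of probability
$(s_n/2)^d$. The excess risk, which is at most $1$, therefore has expectation at
least $n(s_n/2)^d(1-s_n)^d(1-s_n^d)^{n-1}$, and this tends to $2^{-d}/e$ along the
subsequence. Next, the bound of \cite[Theorem 2.12]{MS} must be read for $n\ge2$,
since for $n=1$ it equals zero and fails for the same distribution with $d=1$.
Finally, \cite[Theorem 3.7]{MS} asserts the widths $(4dn,2n)$ for $ns_n^d>2^d$
without specifying the values on empty cells. With the usual value zero we obtain
these widths for all $n$. With other values we obtain them for $ns_n^d\ge4^d$,
which excludes only finitely many $n$. The smaller threshold in \cite{MS} comes
from the count $|J|\le(2/s)^d$, which does not hold for shifted partitions.

\appendix

\section{Existence of properly aligned partitions}\label{app:align}

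We recall the pigeonhole argument of \cite{MS}.

\begin{proof}[Proof of Lemma \ref{lem:align}]
Let $m:=|D_X|$ and $\delta:=s/(m+1)$. The $m+1$ sets
$[j\delta,(j+1)\delta)+s\Z$, $j=0,\dots,m$, are disjoint. For each
$l\in\{1,\dots,d\}$ one of them, say the one with index $j_l$, therefore contains
the $l$-th coordinate of no point of $D_X$. Let $\cA$ have the offset
$((j_l+\frac12)\delta)_{l=1}^d$. Then $\dist(z,G_\cA)\ge\delta/2$ for all
$z\in D_X$. So $\cA$ is properly aligned with every parameter $r\in(0,\delta/3]$
that is less than half of each distance between distinct points of $D_X$. At most
$\sum_{m=1}^n(m+1)^d\le n(n+1)^d$ offsets arise in this way.
\end{proof}

\section{Learning properties of the interpolating rules}\label{app:main}

Interpolation alters the histogram only at the samples and on the set
\[
 E_D:=\{x\in X:\dist(x,G_{\cA_D})<r\}\cup\{x\in X:0<\dist(x,D_X)\le r\}.
\]
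We prove Theorems \ref{thm:cons} and \ref{thm:rates} for all measurable
predictors $F^\pm$ that satisfy
\begin{equation}\label{eq:M}
 F^\pm(X)\subset Y,\qquad F^\pm=\bar y\ \text{ on }D_X,\qquad
 F^\pm=\pm h_D\ \text{ on }X\setminus(D_X\cup E_D).
\end{equation}
By Example \ref{ex:hist}, these include $f^\pm_{D,s,\rho}$ for every $\rho\ge0$.

\subsection{Preparatory Results}

We begin with the tolerance limit argument: a sublevel set that contains no
sample has small probability.

\begin{lemma}\label{lem:empty}
Let $u:X\to[0,\infty]$ be measurable, let $x_1,\dots,x_\ell$ be independent with
law $P_X$, and let $\tau>0$. With probability at least $1-e^{-\tau}$,
\[
 P_X\bigl(\{x:u(x)<\min\nolimits_{i\le\ell}u(x_i)\}\bigr)\le\tau/\ell .
\]
\end{lemma}

\begin{proof}
We may assume $\tau<\ell$. By right continuity there is a smallest
$q\in[0,\infty]$ with $P_X(u\le q)\ge\tau/\ell$, and then $P_X(u<q)\le\tau/\ell$.
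So the assertion can fail only if $u(x_i)>q$ for all $i$. This has probability at
most $(1-\tau/\ell)^\ell\le e^{-\tau}$.
\end{proof}

Both theorems follow from the next inequality. We write
$a(s):=\sup_\cA\norm{h_{P,\cA}-f^*}$, where $\cA$ ranges over the cubic
partitions of width $s$.

\begin{proposition}\label{prop:main}
Let $P$ be arbitrary, $n\ge1$, $s\in(0,1]$, and $\tau>0$. With probability at
least $1-e^{-\tau}$, all $F^\pm$ satisfying \eqref{eq:M} obey
\[
 \norm{\one_{X\setminus\Delta}(F^\pm-f_P^\pm)}
 \le13\sqrt{\frac{(4/s)^d+(d+2)\ln(2n)+\tau}{n}}+a(s).
\]
\end{proposition}

\begin{proof}
The left side is at most $2$, so we may assume $n\ge2$. Put $N:=(4/s)^d$ and
$\theta:=\tau+(d+2)\ln(2n)$. We use the following bounds, each of which fails
with probability at most $e^{-\theta}$.

\emph{Histograms.} For every $\cA\in\cP_{n,s}$ we apply Lemma \ref{lem:round} with
$\theta$ in place of $\tau$, which is possible by \eqref{eq:cells}. Since
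$\cA_D\in\cP_{n,s}$, this gives
$\norm{h_D-h_{P,\cA_D}}^2\le32(2N+\theta)/n$.

\emph{Cell boundaries.} For every $\cA\in\cP_{n,s}$ we apply Lemma
\ref{lem:empty} to $u=\dist(\cdot,G_\cA)$. For $\cA=\cA_D$, proper alignment gives
$u(x_i)\ge r$ for all $i$. Hence the first set in the definition of $E_D$ has
probability at most $\theta/n$.

\emph{Spikes.} Split the sample into its first $\lfloor n/2\rfloor\ge n/3$ and its
last $\lceil n/2\rceil\ge n/2$ terms. Let $S$ be the set of inputs of one half,
and put $u_S:=\dist(\cdot,S)$ outside $S$ and $u_S:=\infty$ on $S$. Conditionally
on this half, we apply Lemma \ref{lem:empty} to $u_S$ and the other half. By
proper alignment, distinct inputs have distance greater than $r$, so
$u_S(x_i)>r$ for all $i$. For the two choices of $S$, the sets $\{u_S\le r\}$ thus
have total probability at most $2\theta/n+3\theta/n$. Together they cover the
second set in the definition of $E_D$.

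We have used $2|\cP_{n,s}|+2\le4n(2n)^d\le(2n)^{d+2}$ bounds, so all of them hold
with probability at least $1-e^{-\tau}$. In this case $P_X(E_D)\le6\theta/n$. Now
$f_P^\pm=\pm f^*$ on $X\setminus\Delta$, and the finite set $D_X\setminus\Delta$
is a $P_X$-null set. Hence \eqref{eq:M} and the triangle inequality give
\begin{align*}
 \norm{\one_{X\setminus\Delta}(F^\pm-f_P^\pm)}
 &\le2\sqrt{P_X(E_D)}+\norm{h_D-h_{P,\cA_D}}+a(s)\\
 &\le(2\sqrt6+8)\sqrt{(N+\theta)/n}+a(s),
\end{align*}
and $2\sqrt6+8<13$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}\label{app:cons}

For each $n$, let $F_n^\pm$ satisfy \eqref{eq:M} with width $s_n$. We apply
Proposition \ref{prop:main} with $\tau=2\ln n$ for $n\ge2$. Its right side tends
to zero, because $ns_n^d\to\infty$ and because $a(s_n)\to0$ by Lemma
\ref{lem:approx}. The Borel--Cantelli lemma then shows
$\norm{\one_{X\setminus\Delta}(F_n^\pm-f_P^\pm)}\to0$ almost surely.

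Every $z\in\Delta$ almost surely belongs to $D_X$ for all large $n$, and the strong
law of large numbers gives
\[
 F_n^\pm(z)=\frac{\sum_{i\le n}y_i\one_{\{x_i=z\}}}{\sum_{i\le n}\one_{\{x_i=z\}}}
 \to f^*(z)=f_P^\pm(z).
\]
As $\Delta$ is at most countable, this holds almost surely for all $z\in\Delta$ at
once. Dominated convergence yields $\norm{\one_\Delta(F_n^\pm-f_P^\pm)}\to0$ almost
surely. \qed

\subsection{Proof of Theorem \ref{thm:rates} (Learning Rates)}\label{app:rates}

We apply Proposition \ref{prop:main} with $\Delta=\emptyset$, $s=n^{-\gamma}$, and
$\tau=n^{d\gamma}$. Since $d\gamma\ge1/3$, we have
$\ln(2n)\le2n^{1/3}\le2n^{d\gamma}$. The fraction under the root is therefore at
most
\[
 (4^d+2d+5)\,n^{d\gamma-1}=(4^d+2d+5)\,n^{-2\alpha\gamma}.
\]
Finally, $a(s)\le|f^*|_\alpha\,n^{-\alpha\gamma}$ by Lemma \ref{lem:approx}. \qed

\section{Learning properties of the networks}\label{app:net}

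\begin{proof}[Proof of Theorem \ref{thm:net}]
By Appendix \ref{app:main}, the first two assertions follow once we verify
\eqref{eq:M} for $g^\pm:=g^\pm_{D,s,\rho}$. Write $\psi_C:=\psi_{C,t/3}$. We read
off from \eqref{eq:psi} that $\psi_C$ takes values in $[0,1]$, vanishes outside the
interior of $C$, and equals $1$ at the points of $C$ whose distance from
$\partial C$ is at least $t/3$. Also, $C\subset C'$ implies $\psi_C\le\psi_{C'}$.

Let $x\in A_j$. If $x$ lies in none of the cubes $z+tB_\infty$, then
$g^\pm(x)=\pm c_j\psi_{B_j}(x)\in Y$. This case includes all
$x\notin D_X\cup E_D$, and for these $\psi_{B_j}(x)=1$, so that
$g^\pm(x)=\pm h_D(x)$. Otherwise $x$ lies in exactly one cube $C=z+tB_\infty$. Then
$C\subset B_j$ and
\[
 g^\pm(x)=\pm c_j\bigl(\psi_{B_j}(x)-\psi_C(x)\bigr)+\bar y(z)\,\psi_C(x).
\]
The weights of $\pm c_j$ and $\bar y(z)$ are non-negative with sum at most $1$, so
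$g^\pm(x)\in Y$. At $x=z$ they are $0$ and $1$, so $g^\pm(z)=\bar y(z)$. This proves
\eqref{eq:M}.

Finally, $g^\pm$ is a linear combination of $M:=|D_X|+|\{j:c_j\ne0\}|$ networks in
$\cN_{2d,1}$. Placing them side by side gives $g^\pm\in\cN_{2dM,M}$. If $h_D$ is zero
on the cells without samples, then $M\le2n$. If $ns^d\ge4^d$, the same follows from
\eqref{eq:cells}. Adding neurons with zero weights gives $g^\pm\in\cN_{4dn,2n}$.
\end{proof}

\section{Error bounds for classical histograms}\label{app:classical}

It remains to prove the two facts about ordinary histograms that were used above.
The first one takes the place of the oracle inequality in \cite{MS}.

\begin{lemma}[Estimation Error]\label{lem:round}
Let $\cA$ be a fixed cubic partition with at most $N$ cells, and let $\tau>0$. With
probability at least $1-e^{-\tau}$, every empirical $\cA$-histogram $h$ satisfies
\[
 \norm{h-h_{P,\cA}}^2\le\frac{32\,(2N+\tau)}{n}.
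\]
\end{lemma}

\begin{proof}
Write $h_P:=h_{P,\cA}$, $p_j:=P_X(A_j)$, and $I:=\{j:p_j>0\}$. For $k\in\Z^I$ let
$|k|_1:=\sum_{j\in I}|k_j|$ and
\[
 v_k:=\sum_{j\in I}\sign(k_j)\sqrt{\frac{32\,|k_j|}{np_j}}\;\one_{A_j},\qquad
 W_k(x,y):=v_k(x)\bigl(y-h_P(x)-v_k(x)\bigr).
\]
Then $\norm{v_k}^2=32|k|_1/n$. Since $y-h_P(x)$ integrates to zero over each
$A_j\times Y$, we also have $\E_PW_k=-\norm{v_k}^2$.

Call $k$ \emph{admissible} if $h_P+v_k$ is $Y$-valued. This property does not depend
on the data, and it implies $|W_k|\le2|v_k|\le4$. Using $e^w\le1+w+w^2$ for
$|w|\le1$, we find for admissible $k$ that
\[
 \E_P\,e^{W_k/8}\le1-\frac{\norm{v_k}^2}{8}+\frac{4\norm{v_k}^2}{64}
 =1-\frac{2|k|_1}{n}\le e^{-2|k|_1/n}.
\]
By independence and Markov's inequality, the event
\begin{equation}\label{eq:event}
 \sum_{i=1}^nW_k(x_i,y_i)\ge0
\end{equation}
thus has probability at most $e^{-2|k|_1}$. Moreover,
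\[
 \sum_{|k|_1\ge N+\tau}e^{-2|k|_1}\le e^{-N-\tau}\sum_{k\in\Z^I}e^{-|k|_1}
 \le e^{-N-\tau}\Bigl(\frac{e+1}{e-1}\Bigr)^N\le e^{-\tau}.
\]
So, with probability at least $1-e^{-\tau}$, every admissible $k$ that satisfies
\eqref{eq:event} has $|k|_1<N+\tau$.

Suppose that this is the case, and let $h$ be an empirical $\cA$-histogram. Let $w_j$
be the value of $h-h_P$ on $A_j$, and put
$k_j:=\sign(w_j)\lfloor np_jw_j^2/32\rfloor$ for $j\in I$. Then $v_k$ lies pointwise
between $0$ and $h-h_P$. Hence $k$ is admissible, and $v_k\cdot(h-h_P-v_k)\ge0$. As
$v_k$ is constant on each cell, \eqref{eq:normal} gives
\[
 \sum_{i=1}^nW_k(x_i,y_i)
 =\sum_{i=1}^nv_k(x_i)\bigl(h(x_i)-h_P(x_i)-v_k(x_i)\bigr)\ge0 .
\]
Therefore $|k|_1<N+\tau$, and we conclude that
\[
 \frac n{32}\norm{h-h_P}^2=\sum_{j\in I}\frac{np_jw_j^2}{32}
 \le|k|_1+N<2N+\tau .\qedhere
\]
\end{proof}

The second fact is standard, see e.g.~\cite[Chapter 4]{GKKW}.

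\begin{lemma}[Approximation Error]\label{lem:approx}
For every $P$ we have $a(s)\to0$ as $s\to0$. If $f^*$ is $\alpha$-H\"older
continuous, then $a(s)\le|f^*|_\alpha\,s^\alpha$.
\end{lemma}

\begin{proof}
Let $v:X\to\R$ be continuous with modulus of continuity $\omega_v$, and let $\cA$ have
width $s$. Evaluating $v$ at one point of each cell gives a cellwise constant
function that differs from $v$ by at most $\omega_v(s)$. Since $h_{P,\cA}$ is the
orthogonal projection of $f^*$ onto such functions, we obtain
\[
 a(s)\le\norm{f^*-v}+\omega_v(s).
\]
The first claim follows because $\omega_v(s)\to0$ and the continuous functions are
dense in $L_2(P_X)$. For the second, take $v=f^*$.
\end{proof}

\end{document}
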